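# Systems of Simultaneous Generalized Vector Quasiequilibrium Problems: A Sharp Acyclicity Condition from the Interaction Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study systems of simultaneous generalized vector quasiequilibrium problems in locally convex spaces, with any index set. The constraint maps are continuous with closed values in compact sets, the cone maps are closed, and the trifunctions are continuous and nonnegative on the diagonal. To each unknown $v$ we attach a number $\kappa_v$, the maximal flow from $v$ back to itself in the dependence network, with the dimensions of the strategy sets as capacities. We prove that a solution exists if the sets of ideal replies of each $v$ are nonempty and have zero reduced Čech cohomology, over a fixed field, in the degrees below $\kappa_v$. This replaces proper quasiconvexity and the convexity of the constraints in a theorem of Ansari, Lin, and Su. For every network and every unknown, none of these degrees can be omitted. Applications are given to saddle-point problems and Debreu-type equilibrium problems.

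**Key Words.** Systems of vector quasiequilibrium problems, acyclic sets, network flows, Hopf trace formula, vector saddle points, Debreu-type equilibrium problems.

## 1. Introduction and Formulations

In 2005, Ansari, Lin, and Su (Ref. 1) introduced systems of simultaneous generalized vector quasiequilibrium problems (SSGVQEP). Extending a result of Fu (Ref. 2), they proved existence for continuous convex-valued constraint maps and continuous trifunctions that are properly quasiconvex in the sense of Ferro (Ref. 3). They required the dual of the ordering cone to have a weak\* compact base. For problems of this kind, that requirement was later removed by Hou, Gong, and Yang (Ref. 4) and by Yang and Pu (Ref. 5).

The convexity hypotheses have been weakened in two ways. The first keeps convex constraints and asks only that no point lie in the convex hull of the points preferred to it; see Refs. 6–7. The second goes back to Debreu (Ref. 8). It uses the theorems of Eilenberg and Montgomery (Ref. 9) and Begle (Ref. 10), and asks that the sets of best replies be contractible or acyclic in all degrees; see also Refs. 11–12.

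In low dimension, less is known to suffice. Gutev (Ref. 13) proved a fixed-point theorem for one map on a finite-dimensional space, with a connectivity condition governed by the dimension of that space. Ricceri (Ref. 14) obtained minimax theorems from connectedness when one variable ranges over an interval. These results concern one map or one pair of variables.

In this paper, we determine the degrees of acyclicity needed by each member of an arbitrary system. As in graphical games (Ref. 15), a network records which unknowns influence which. The answer is given by a maximal flow in this network. It may be small even when the member, its neighbors, and the whole system are infinite dimensional. The main observation is that every nonzero term in a suitable Hopf trace defines a circulation in the network. To our knowledge, this observation and the resulting criterion are new. We retain local convexity of the strategy spaces and continuity of the constraint maps, so results that relax the latter, such as Ref. 16, are not covered.

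Section 3 contains the underlying fixed-point theorem. In Section 4, we prove the existence theorem and its sharpness. Sections 5 and 6 treat saddle-point problems and Debreu-type equilibrium problems.

Let $I$ be any index set. For $i\in I$, let $X_i$ and $Y_i$ be nonempty convex subsets of real Hausdorff locally convex spaces, and let $Z_i$ be a real topological vector space. Put
$$X=\prod_{i\in I}X_i,\qquad Y=\prod_{i\in I}Y_i,\qquad K=X\times Y .$$
We are given multivalued maps $S_i:K\to2^{X_i}$, $T_i:K\to2^{Y_i}$, $C_i:K\to2^{Z_i}$, the values of $C_i$ being convex cones containing $0$. We are also given trifunctions $f_i:X\times Y\times X_i\to Z_i$ and $g_i:X\times Y\times Y_i\to Z_i$.

**(SSGVQEP)(I)** Find $\bar w=(\bar x,\bar y)\in K$ such that, for all $i\in I$, $\bar x_i\in S_i(\bar w)$, $\bar y_i\in T_i(\bar w)$, and
$$f_i(\bar x,\bar y,a)\in C_i(\bar w),\quad\forall a\in S_i(\bar w),$$
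$$g_i(\bar x,\bar y,b)\in C_i(\bar w),\quad\forall b\in T_i(\bar w).$$

In Ref. 1, the maps $S_i,T_i,C_i$ depend on $x$ alone. For pointed cones, this is the strongest of the three forms considered there.

We treat the two families of unknowns together. Let $V=I\times\{1,2\}$, and call its elements *nodes*. Set
$$(K_v,R_v,h_v,C_v)=\begin{cases}(X_i,S_i,f_i,C_i),&v=(i,1),\\ (Y_i,T_i,g_i,C_i),&v=(i,2).\end{cases}$$
Thus $K=\prod_vK_v$. Let $E_v$ be the space containing $K_v$, and let $d_v\in\{0,1,\dots,\infty\}$ be the affine dimension of $K_v$. For $w\in K$, define
$$M_v(w)=\{a\in R_v(w):h_v(w,b)-h_v(w,a)\in C_v(w),\ \forall b\in R_v(w)\},$$
$$W_v(w)=\{a\in R_v(w):h_v(w,a)\notin C_v(w)\}.$$
The points of $M_v(w)$ are the *ideal replies* of $v$. A point $w$ is a solution exactly when $w_v\in R_v(w)$ and $W_v(w)=\emptyset$ for all $v$.

A *network* is a directed graph $G$ on $V$, with loops allowed. If $u\to v$ is an arc, then $u$ is a *predecessor* of $v$. A map on $K$ *depends only on* a set of nodes if it takes equal values at points whose coordinates agree on that set. A *cycle* is a finite directed cycle without repeated nodes; a loop is a cycle.

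**Definition 1.1.** The *feedback number* $\kappa_v\in\{0,1,\dots,\infty\}$ is the supremum of the integers $m\ge0$ for which there is a list of $m$ cycles through $v$, repetitions allowed, such that each node $u$ lies on at most $d_u$ members of the list.

**Remark 1.1.** If $T\subseteq V$ meets every cycle through $v$, then
$$\kappa_v\le\sum_{u\in T}d_u.\tag{1}$$
In particular, $\kappa_v\le d_v$. For finite $V$, the max-flow min-cut theorem (Ref. 17) shows that $\kappa_v$ is the least of these sums. Only inequality (1) is used below.

## 2. Preliminaries

Fix a field $\mathbb F$, which serves as the coefficient field throughout. We write $\check H^j$ for reduced Čech, or equivalently Alexander–Spanier, cohomology. A multivalued map is *continuous* if it is both upper semicontinuous (u.s.c.) and lower semicontinuous, and *closed* if its graph is closed. A map with closed values in a fixed compact Hausdorff space is u.s.c. if and only if it is closed.

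**Definition 2.1.** Let $k\in\{0,1,\dots,\infty\}$. A set $M$ is *acyclic below $k$* if it is nonempty and compact and $\check H^j(M)=0$ for $0\le j<k$.

For a nonempty compact set, this is no condition when $k=0$, and it means connectedness when $k=1$. The sphere $S^k$ is acyclic below $k$. Nonempty compact convex sets are acyclic below $\infty$.

**Definition 2.2.** Let $C$ be a closed convex cone in a topological vector space $Z$, and write $z\le z'$ for $z'-z\in C$. A map $h:R\to Z$ is *properly quasiconnected* if any $a,b\in R$ lie in a connected set $L\subseteq R$ such that each $c\in L$ satisfies $h(c)\le h(a)$ or $h(c)\le h(b)$.

Proper quasiconvexity is the case in which $R$ is convex and $L=[a,b]$.

**Lemma 2.1.** Let $R$ be nonempty and compact, and let $h$ be continuous and properly quasiconnected. Then
$$M=\{a\in R:h(a)\le h(b),\ \forall b\in R\}$$
is nonempty, compact, and connected. If $R$ is convex and $h$ is properly quasiconvex, then $M$ is convex.

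**Proof.** The sets $R_a=\{c\in R:h(c)\le h(a)\}$ are closed. Given $a,b$, the sets $R_a$ and $R_b$ cover $L$ and both meet it. Hence they have a common point $c$, and $R_c\subseteq R_a\cap R_b$. By compactness, $M=\bigcap_aR_a\neq\emptyset$. If $a,b\in M$, then $L\subseteq M$, which gives the other assertions. □

**Lemma 2.2.** Let $J\subseteq V$ be finite. Let nonnegative integers $n_{uv}$ be attached to the arcs $u\to v$ within $J$, and suppose that
$$\sum_{u:\,u\to v}n_{uv}=\sum_{t:\,v\to t}n_{vt}=:n_v\le d_v,\qquad\forall v\in J.$$
Then $n_v\le\kappa_v$ for all $v\in J$.

**Proof.** If some weight is positive, the balance equations let us follow arcs of positive weight until a node repeats. Subtracting $1$ along the resulting cycle preserves the balance. By iteration, the weights decompose into a list of cycles in which each node $u$ occurs exactly $n_u\le d_u$ times. The $n_v$ members through $v$ form a list as in Definition 1.1. □

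All chain complexes below are nonnegative and augmented, and all chain maps preserve the augmentation. A basis element *occurs* in a chain if its coefficient is nonzero.

**Lemma 2.3.** See Refs. 18–19.

(i) (Tautness) If $M$ is a compact subset of a Hausdorff space, then $\check H^j(M)$ is the direct limit of $\check H^j(U)$ over the open sets $U\supseteq M$.

(ii) (Acyclic carriers) Assign to each basis element $e$ of a chain complex $\mathcal C$ an acyclic subcomplex $\Gamma(e)$ of $\mathcal C'$, with $\Gamma(e')\subseteq\Gamma(e)$ whenever $e'$ occurs in $\partial e$. Then some chain map $\mathcal C\to\mathcal C'$ sends each $e$ into $\Gamma(e)$.

(iii) (Hopf trace formula) A chain map $\Phi$ of a finite-dimensional acyclic complex into itself satisfies $\sum_j(-1)^j\operatorname{tr}\Phi_j=1$ in $\mathbb F$.

We also use Schauder projections. Let $M$ be a nonempty compact subset of a Hausdorff locally convex space $E$, and let $p$ be a continuous seminorm. Choose $b_1,\dots,b_n\in M$ such that the functions $\beta_l(a)=\max\{0,1-p(a-b_l)\}$ have a sum $\beta$ that is positive on $M$. On the open set $\{\beta>0\}$, the map
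$$s(a)=\beta(a)^{-1}\sum_l\beta_l(a)b_l\quad\text{satisfies}\quad p(s(a)-a)<1.\tag{2}$$

**Lemma 2.4.** Let $M\subseteq E$ be nonempty and compact with $\check H^j(M)=0$, and let $U\supseteq M$ be open. There is an open set $U'$ with $M\subseteq U'\subseteq U$ such that every reduced singular $j$-cycle in $U'$ bounds in $U$.

**Proof.** Choose $p$ with $M+\{p<2\}\subseteq U$, and take $s$ as in (2). Then $[a,s(a)]\subseteq U$ whenever $\beta(a)>0$. Choose a compact polyhedron $L\subseteq U$ that is a neighborhood of $s(M)$ in $\operatorname{co}\{b_1,\dots,b_n\}$.

The space $\check H^j(L)$ is finite dimensional, and its pullback to $M$ is zero. By tautness, there is an open $U'$ with $M\subseteq U'\subseteq s^{-1}(L)$ such that $s:U'\to L$ induces zero on $\check H^j$. The natural map to singular cohomology is an isomorphism for $L$. Hence $s|U'$ induces zero on reduced singular cohomology in degree $j$, and also on reduced homology, since $\mathbb F$ is a field. Finally, $s|U'$ is homotopic in $U$ to the inclusion. □

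A *cube* is a set $Q=[0,1]^n$, $n\ge0$, with the maximum metric. Open balls are denoted by $B(p,\varepsilon)$. The grid of mesh $1/N$ divides $Q$ into closed cells of dimensions $0,\dots,n$. Their chain complex $\mathcal C_N(Q)$ is acyclic, and $\mathcal C_N(Q\times Q')=\mathcal C_N(Q)\otimes\mathcal C_N(Q')$.

The next lemma is a truncated form of the classical chain approximation of acyclic maps; compare Refs. 10 and 20.

**Lemma 2.5.** Let $P,Q$ be cubes, let $\pi:E\to Q$ be continuous, and let $k\ge0$ be an integer. Let $A:P\to2^E$ be u.s.c. with values acyclic below $k$, and let $\varepsilon>0$. For all large $N$, there is a chain map $\phi:\mathcal C_N(P)\to\mathcal C_N(Q)$ with the following property. For every cell $\tau$ with $\dim\tau\le k$, there is $p\in P$ such that $\tau\subseteq B(p,\varepsilon)$ and every cell occurring in $\phi(\tau)$ lies in the $\varepsilon$-neighborhood of $\pi(A(p))$.

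**Proof.** We first prove the following statement for $j=0,\dots,k$.

$(*_j)$ Let open sets $O_p\ni p$ and $U_p\supseteq A(p)$ be given for all $p\in P$. For all large $N$, there is a chain map $\psi$ from the $j$-skeleton of $\mathcal C_N(P)$ to the singular complex of $E$ with this property: every cell $\tau$, of any dimension, lies in some $O_p$ such that $\psi$ sends all faces of $\tau$ of dimension at most $j$ to chains in $U_p$.

By upper semicontinuity, we may always shrink $O_p$ so that $A(O_p)\subseteq U_p$. Choose a finite set $F\subseteq P$ and $\delta>0$ such that every ball of radius $2\delta$ lies in some $O_p$ with $p\in F$. For $j=0$, take $1/N<\delta$ and send each vertex $x$ to a point of $A(x)$.

Assume $(*_j)$ with $j<k$. For $x\in P$, the set
$$U(x)=\bigcap\{U_p:p\in F,\ x\in O_p\}$$
is an open neighborhood of $A(x)$. Choose $U'(x)\subseteq U(x)$ by Lemma 2.4, and apply $(*_j)$ to the sets $B(x,\delta)$ and $U'(x)$. This gives $\psi$ on the $j$-skeleton and a point $x_\tau$ for each cell $\tau$. For each $(j+1)$-cell $\tau'$, let $\psi(\tau')$ be a chain in $U(x_{\tau'})$ with boundary $\psi(\partial\tau')$.

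Given any cell $\tau$, choose $p\in F$ with $B(x_\tau,2\delta)\subseteq O_p$. For every face $\tau'$ of $\tau$, we have $x_{\tau'}\in B(x_\tau,2\delta)$, and so $U(x_{\tau'})\subseteq U_p$. This proves $(*_{j+1})$.

Now apply $(*_k)$ with $3/N<\varepsilon/2$ and
$$O_p=B(p,\varepsilon),\qquad U_p=\{a\in E:\operatorname{dist}(\pi(a),\pi(A(p)))<\varepsilon/2\}.$$
Let $\mathrm{sd}$ denote barycentric subdivision. Choose $r$ so that the finitely many singular simplices occurring in the chains $\mathrm{sd}^r\pi_\#\psi(\tau)$ all have diameter less than $1/N$.

By Lemma 2.3(ii), there is a chain map $\rho$ from the singular complex of $Q$ to $\mathcal C_N(Q)$ that sends each simplex into the smallest box of grid cells containing its image. For the simplices just considered, this box has diameter at most $3/N$. Hence $\phi=\rho\,\mathrm{sd}^r\pi_\#\psi$ has the required property on the $k$-skeleton. Since $\mathcal C_N(Q)$ is acyclic, $\phi$ extends, cell by cell, to all of $\mathcal C_N(P)$. □

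## 3. Fixed-Point Theorem on a Network

Lemma 2.5 gives no control above degree $k$. The following proof shows that the uncontrolled degrees do not contribute to the trace. In this section, $V$ may be any set carrying a network.

**Theorem 3.1.** For each $v\in V$, let $K_v$ be a nonempty convex set of dimension $d_v$ in a Hausdorff locally convex space $E_v$, and let $D_v\subseteq K_v$ be compact. Put $K=\prod_vK_v$. For each $v$, let $B_v:K\to2^{D_v}$ be u.s.c., and assume that:

(i) $B_v$ depends only on the predecessors of $v$;

(ii) every value of $B_v$ is acyclic below $\kappa_v$.

Then there is $\bar w\in K$ with $\bar w_v\in B_v(\bar w)$ for all $v\in V$.

**Proof.** Fix a nonempty finite set $J\subseteq V$ and neighborhoods $U_v$ of $0$ in $E_v$ for $v\in J$.

*Step 1. Reduction to cubes.* For $v\in J$, there are a cube $Q_v$ with $\dim Q_v\le d_v$ and continuous maps $\pi_v:E_v\to Q_v$ and $\iota_v:Q_v\to K_v$ such that
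$$\iota_v\pi_v(b)-b\in U_v,\qquad\forall b\in D_v.\tag{3}$$

Indeed, suppose that $d_v<\infty$. Then $\operatorname{co}D_v$ is compact. Choose a continuous affine map $\lambda:E_v\to\mathbb R^{d_v}$ that is bijective on the affine hull of $K_v$ and sends $\operatorname{co}D_v$ into $Q_v=[0,1]^{d_v}$. Let $\pi_v$ be $\lambda$ followed by a retraction onto $Q_v$. Let $\iota_v$ be a retraction onto $\lambda(\operatorname{co}D_v)$ followed by the inverse of that bijection.

Suppose that $d_v=\infty$. Use (2) with $M=D_v$ and $\{p<1\}\subseteq U_v$. Put $c=\min_{D_v}\beta$, $Q_v=[0,1]^n$, and $\pi_v=(\beta_l/\max\{c,\beta\})_{l\le n}$. Let $\iota_v$ be a retraction onto the standard simplex followed by $t\mapsto\sum_lt_lb_l$. In both cases, (3) holds.

Let $Q=\prod_{v\in J}Q_v$. Define $\iota:Q\to K$ by the maps $\iota_v$, keeping the coordinates outside $J$ at arbitrary fixed values. Until Step 4, all nodes and arcs are taken within $J$. Put $Q^v=\prod_{u:\,u\to v}Q_u$, and let $q^v$ be the projection of $q\in Q$ to $Q^v$. By (i),
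$$B_v(\iota q)=A_v(q^v)$$
for an u.s.c. map $A_v$ on $Q^v$.

*Step 2. A chain map.* Let $\varepsilon>0$. For a common $N>1/\varepsilon$, apply Lemma 2.5 to $A_v$ and $\pi_v$ with $k=\min\{\kappa_v,\dim Q^v\}$. Writing $\mathcal C_u=\mathcal C_N(Q_u)$, we obtain chain maps
$$\phi_v:\bigotimes_{u:\,u\to v}\mathcal C_u\to\mathcal C_v .$$
By Lemma 2.3(ii), there are also chain maps
$$\Delta_u:\mathcal C_u\to\bigotimes_{v:\,u\to v}\mathcal C_u$$
that send each cell to a combination of tensor products of its own faces. An empty tensor product is $\mathbb F$ in degree $0$.

The target of $\bigotimes_u\Delta_u$ and the source of $\bigotimes_v\phi_v$ both have one factor $\mathcal C_u$ for each arc $u\to v$. Let $\Theta$ be the chain isomorphism that reorders these factors, with the usual signs. Then
$$\Phi=\Big(\bigotimes_v\phi_v\Big)\circ\Theta\circ\Big(\bigotimes_u\Delta_u\Big)$$
is a chain map of $\mathcal C_N(Q)$ into itself. By Lemma 2.3(iii), some cell $\sigma=\prod_v\sigma_v$ occurs in $\Phi(\sigma)$.

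*Step 3. A circulation.* Expand the coefficient of $\sigma$ in $\Phi(\sigma)$ as a sum of products of matrix entries. At least one product is nonzero. Hence there are faces $\tau_{uv}$ of $\sigma_u$, one for each arc $u\to v$, such that
$$\bigotimes_{v:\,u\to v}\tau_{uv}\ \text{ occurs in }\Delta_u(\sigma_u),\qquad\forall u\in J,$$
$$\sigma_v\ \text{ occurs in }\phi_v(\tau^v),\ \text{ where }\tau^v=\prod_{u:\,u\to v}\tau_{uv},\qquad\forall v\in J.$$
Chain maps preserve degree, so
$$\sum_{u:\,u\to v}\dim\tau_{uv}=\dim\sigma_v=\sum_{t:\,v\to t}\dim\tau_{vt}.$$
Also $\dim\sigma_v\le d_v$. Lemma 2.2 gives
$$\dim\tau^v=\dim\sigma_v\le\kappa_v,\qquad\forall v\in J.$$

Thus the estimate of Lemma 2.5 applies to every $\tau^v$. Take $q\in\sigma$. Since $\tau_{uv}\subseteq\sigma_u$ and cells have diameter less than $\varepsilon$, there are $p_v\in Q^v$ with
$$\operatorname{dist}(p_v,q^v)<2\varepsilon,\qquad\operatorname{dist}\big(q_v,\pi_v(A_v(p_v))\big)\le\varepsilon .$$
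Let $\varepsilon\to0$. Since $Q$ is compact and the maps $\pi_v\circ A_v$ are closed, we obtain $q\in Q$ with $q_v\in\pi_v(A_v(q^v))$ for all $v\in J$.

*Step 4. Passage to the limit.* Put $w=\iota q$. By (3), there is $b\in\prod_{v\in V}B_v(w)$ with $w_v-b_v\in U_v$ for $v\in J$. As $J$ increases and the neighborhoods decrease, the pairs $(w,b)$ form a net with $w_v-b_v\to0$ for every $v$. Along a subnet, $b$ converges to a point $\bar w$ of the compact set $\prod_vD_v\subseteq K$. Then $w\to\bar w$ as well. Each $B_v$ is closed, so $\bar w_v\in B_v(\bar w)$. □

## 4. Existence Results for Solutions of (SSGVQEP)

In the main theorem, condition (A) is the new one. Condition (B) is the classical one of Ref. 6. It is included so that nodes of both kinds may appear in one system.

**Theorem 4.1.** Let $G$ be a network on $V=I\times\{1,2\}$. For each $v\in V$, let $R_v$ be continuous, with nonempty closed values contained in a compact set $D_v\subseteq K_v$. Assume that each node $v$ satisfies either (A1)–(A3) or (B1)–(B3).

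(A1) $h_v$ is continuous, $C_v$ is closed, and $h_v(w,w_v)\in C_v(w)$ for all $w\in K$.

(A2) $M_v$ depends only on the predecessors of $v$.

(A3) $M_v(w)$ is acyclic below $\kappa_v$ for all $w\in K$.

(B1) The set $\{(w,a):h_v(w,a)\in C_v(w)\}$ is closed in $K\times K_v$.

(B2) $R_v$ and $W_v$ depend only on $v$ and its predecessors.

(B3) $R_v(w)$ is convex and $w_v\notin\operatorname{co}W_v(w)$ for all $w\in K$.

Then (SSGVQEP)(I) has a solution.

**Proof.** Partition $V$ into sets $V_A$ and $V_B$ of nodes satisfying (A) and (B), respectively.

Let $v\in V_A$. We check that $M_v$ is closed. Let $w^\alpha\to w$ and $a^\alpha\to a$ with $a^\alpha\in M_v(w^\alpha)$. Then $a\in R_v(w)$. Given $b\in R_v(w)$, lower semicontinuity yields, along a subnet, points $b^\alpha\in R_v(w^\alpha)$ converging to $b$. By (A1), the relation
$$h_v(w^\alpha,b^\alpha)-h_v(w^\alpha,a^\alpha)\in C_v(w^\alpha)$$
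passes to the limit, so $a\in M_v(w)$. Hence $M_v$ is closed and u.s.c. Moreover, if $w_v\in M_v(w)$ and $b\in R_v(w)$, then
$$h_v(w,b)=[h_v(w,b)-h_v(w,w_v)]+h_v(w,w_v)\in C_v(w).\tag{4}$$

Consider the compact set
$$\Omega=\Big\{w\in\prod_vD_v:\ w_v\in M_v(w)\ \ \forall v\in V_A,\quad w_v\in R_v(w)\ \ \forall v\in V_B\Big\},$$
and suppose that there is no solution. By (4), for each $z\in\Omega$ there are $v\in V_B$ and $a\in W_v(z)$. By (B1) and lower semicontinuity, there are a closed convex neighborhood $U$ of $a$ and an open neighborhood $O$ of $z$ such that
$$\emptyset\ne R_v(w)\cap U\subseteq W_v(w)\tag{5}$$
for all $w\in O$.

Choose a continuous $\theta_0:K\to[0,1]$ that equals $1$ near $z$ and $0$ outside $O$. Let $r(w)$ have the coordinates of $w$ at $v$ and its predecessors, and those of $z$ elsewhere. Then $\theta=\theta_0\circ r$ equals $1$ near $z$ and depends only on $v$ and its predecessors. By (B2), relation (5) holds whenever $\theta(w)>0$.

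Select finitely many such triples $(v_l,U_l,\theta_l)$ for which the sets $\{\theta_l=1\}$ cover $\Omega$. Put
$$\mu_l=\theta_l\Big/\max\Big\{1,\sum_{k:\,v_k=v_l}\theta_k\Big\}.$$
For $v\in V_A$, let $B_v=M_v$. For $v\in V_B$, let
$$B_v(w)=\Big(1-\sum_{l:\,v_l=v}\mu_l(w)\Big)R_v(w)+\sum_{l:\,v_l=v}\mu_l(w)\big(R_v(w)\cap U_l\big),$$
where terms with zero coefficient are omitted. This is a nonempty compact convex subset of $R_v(w)$. The map $B_v$ is closed. Indeed, along a subnet the points representing each term converge in $D_v$, and a term whose coefficient tends to $0$ tends to $0$.

Add a loop at every node of $V_B$. This creates no new cycle through a node of $V_A$, so the feedback numbers of those nodes are unchanged. Theorem 3.1 applies to the enlarged network and gives $w$ with $w_v\in B_v(w)$ for all $v$.

Then $w\in\Omega$, so $\theta_k(w)=1$ for some $k$. For $v=v_k$, we have $\sum_{l:\,v_l=v}\mu_l(w)=1$. By (5), $w_v\in\operatorname{co}W_v(w)$, contrary to (B3). □

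**Corollary 4.1.** Let the maps $R_v$ be as in Theorem 4.1, and let (A1) and (A2) hold at every node. Assume that each node $v$ satisfies one of the following conditions for all $w$, with respect to the cone $C_v(w)$:

(i) $R_v(w)$ is convex and $h_v(w,\cdot)$ is properly quasiconvex on it;

(ii) $\kappa_v\le1$ and $h_v(w,\cdot)$ is properly quasiconnected on $R_v(w)$.

Then (SSGVQEP)(I) has a solution.

**Proof.** Lemma 2.1 gives (A3). □

**Remark 4.1.** Theorem 3.1 of Ref. 1 follows from case (i). Take the network with all arcs and loops, so that (A2) is automatic, and take $D_{(i,1)}=X_i$ and $D_{(i,2)}=T_i(X)$. The latter set is compact because $X$ is compact and $T_i$ is u.s.c. with compact values. Proper quasiconvexity and nonnegativity for the cone $\bigcap_xC_i(x)$ imply the same properties for each $C_i(x)$. Completeness, local convexity of $Z_i$, and the base of the dual cone are not needed.

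We now show that every degree in (A3) is needed, whatever the network and the strategy sets.

**Theorem 4.2.** Let the convex sets $K_u$, $u\in V$, and the network $G$ be arbitrary. Let $v\in V$, and let $j$ be an integer with $0\le j<\kappa_v$. There is a problem with $Z_i=\mathbb R$, $C_i\equiv[0,\infty)$, and constant nonempty compact convex constraint sets, satisfying (A1) and (A2) at every node, such that:

(i) for $u\ne v$, each $h_u(w,\cdot)$ is convex and each $M_u(w)$ is a point;

(ii) each $M_v(w)$ is a point or a $j$-sphere;

(iii) (SSGVQEP)(I) has no solution.

**Proof.** Put $m=j+1$, and take cycles $\gamma_1,\dots,\gamma_m$ through $v$ as in Definition 1.1. Let $L(u)=\{k:u\in\gamma_k\}$. Since $|L(u)|\le d_u$, the set $K_u$ contains a parallelotope $D_u$ of dimension $|L(u)|$; it is a point if $L(u)=\emptyset$. By the Hahn–Banach theorem, there is a continuous affine map
$$\lambda_u=(\lambda_{u,k})_{k\in L(u)}:E_u\to\mathbb R^{L(u)}$$
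that sends $D_u$ bijectively onto $[-1,1]^{L(u)}$. Put $R_u\equiv D_u$.

For $k\in L(u)$, let $t$ be the node preceding $u$ on $\gamma_k$, and let $s_{u,k}(w)$ be the point of $[-1,1]$ nearest to $\lambda_{t,k}(w_t)$. Write $s_u=(s_{u,k})_{k\in L(u)}$. With Euclidean norms, define
$$c_u(w,a)=\|\lambda_u(a)-s_u(w)\|^2,\qquad u\ne v,$$
$$c_v(w,a)=\langle s_v(w),\lambda_v(a)\rangle+(m+1)\,\big|\,\|\lambda_v(a)\|-1\big| .$$
Let $h_u(w,a)=c_u(w,a)-c_u(w,w_u)$ for all $u$. Then (A1), (A2), and (i) hold.

Since $\|s_v(w)\|<m+1$, replacing a nonunit vector $\lambda_v(a)$ by a nearest unit vector strictly lowers $c_v$. Therefore
$$\lambda_v(M_v(w))=\begin{cases}\{-s_v(w)/\|s_v(w)\|\},&s_v(w)\ne0,\\ S^{m-1},&s_v(w)=0.\end{cases}\tag{6}$$
This proves (ii).

A solution $w$ would satisfy $w_u\in M_u(w)$ for all $u$. Each node $u\neq v$ of $\gamma_k$ would then copy the $k$th coordinate of the preceding node, so $s_v(w)=\lambda_v(w_v)$. By (6), this would be a unit vector equal to its own negative, which is impossible. □

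**Corollary 4.2.** Fix the sets $K_v$, the network $G$, and sets of degrees $N_v\subseteq\{0,1,2,\dots\}$. The following statements are equivalent.

(a) (SSGVQEP)(I) has a solution whenever the maps $R_v$ are as in Theorem 4.1, (A1) and (A2) hold at every node, and every $M_v(w)$ is nonempty with $\check H^j(M_v(w))=0$ for $j\in N_v$.

(b) For every $v$, the set $N_v$ contains all integers $j$ with $0\le j<\kappa_v$.

**Proof.** Theorem 4.1 shows that (b) implies (a). The converse follows from Theorem 4.2, since $S^j$ has nonzero reduced cohomology only in degree $j$. □

**Remark 4.2.** A reply map of the form (6) satisfies (A3) at any node with feedback number less than $m$. Its spherical value is not acyclic over any field, so theorems requiring acyclic replies exclude it. On the other hand, a node with a loop has $\kappa_v=d_v$, and Theorem 4.2 shows that the rest of the network then allows no saving at that node.

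## 5. Systems of Vector Saddle-Point Problems

In this section, $S_i,T_i,C_i$ depend only on $x$, as in Ref. 1. Let $\ell_i:X_i\times Y_i\to Z_i$ be given.

**(SVQSPP)(I)** Find $(\bar x,\bar y)\in X\times Y$ such that, for all $i$, $\bar x_i\in S_i(\bar x)$, $\bar y_i\in T_i(\bar x)$, and
$$\ell_i(a,\bar y_i)-\ell_i(\bar x_i,\bar y_i)\in C_i(\bar x),\quad\forall a\in S_i(\bar x),$$
$$\ell_i(\bar x_i,\bar y_i)-\ell_i(\bar x_i,b)\in C_i(\bar x),\quad\forall b\in T_i(\bar x).$$

We call the set $M$ of Lemma 2.1 the set of *ideal minimizers* of $h$ on $R$. Below, it is taken with respect to $C_i(x)$.

**Theorem 5.1.** For each $i\in I$, let $S_i$ and $T_i$ be continuous, with nonempty closed values in compact subsets of $X_i$ and $Y_i$, respectively. Let $C_i$ be closed and $\ell_i$ continuous. Assume that, for all $(x,y)$, the following sets are acyclic below $\dim X_i$:

(i) the set of ideal minimizers of $\ell_i(\cdot,y_i)$ on $S_i(x)$;

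(ii) the set of ideal minimizers of $-\ell_i(x_i,\cdot)$ on $T_i(x)$.

Then (SVQSPP)(I) has a solution.

**Proof.** Put
$$f_i(x,y,a)=\ell_i(a,y_i)-\ell_i(x_i,y_i),\qquad g_i(x,y,b)=\ell_i(x_i,y_i)-\ell_i(x_i,b).$$
The sets in (i) and (ii) are $M_{(i,1)}(x,y)$ and $M_{(i,2)}(x,y)$. Take the arcs $(k,1)\to(i,1)$, $(k,1)\to(i,2)$, and $(i,2)\to(i,1)$ for all $i,k\in I$. Then (A1) and (A2) hold. Every cycle through $(i,2)$ passes through $(i,1)$. By (1), both nodes have feedback number at most $\dim X_i$, and Theorem 4.1 applies. □

The bound in Theorem 5.1 does not depend on $\dim Y_i$, on the size of $I$, or on how the constraints couple the problems.

**Corollary 5.1.** Let each $X_i$ be a compact interval, and let $S_i,T_i$ be as in Theorem 5.1. Let $\ell_i$ be continuous and real valued. Suppose that the minimizers of $\ell_i(\cdot,y_i)$ on $S_i(x)$ and the maximizers of $\ell_i(x_i,\cdot)$ on $T_i(x)$ always form connected sets. Then there is $(\bar x,\bar y)$ such that, for all $i$, $\bar x_i\in S_i(\bar x)$, $\bar y_i\in T_i(\bar x)$, and
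$$\min_{a\in S_i(\bar x)}\max_{b\in T_i(\bar x)}\ell_i(a,b)=\ell_i(\bar x_i,\bar y_i)=\max_{b\in T_i(\bar x)}\min_{a\in S_i(\bar x)}\ell_i(a,b).$$

**Proof.** Theorem 5.1 with $C_i\equiv[0,\infty)$ gives $\min\max\le\ell_i(\bar x_i,\bar y_i)\le\max\min$. The inequality $\max\min\le\min\max$ always holds. □

For one problem with constant constraints, this is a minimax theorem of the type proved in Ref. 14.

## 6. Debreu-Type Equilibrium Problem

Let $S_i$ and $C_i$ be defined on $X$, and let $\varphi_i:X\to Z_i$. Write $(x^i,a)$ for the point obtained from $x$ by replacing $x_i$ with $a$.

**(Debreu VEP)(I)** Find $\bar x\in X$ such that, for all $i$, $\bar x_i\in S_i(\bar x)$ and
$$\varphi_i(\bar x^i,a)-\varphi_i(\bar x)\in C_i(\bar x),\qquad\forall a\in S_i(\bar x).$$

**Theorem 6.1.** Let $G$ be a network on $I$, with feedback numbers $\kappa_i$ computed from $d_i=\dim X_i$. For each $i\in I$, assume that:

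(i) $S_i$ is continuous with nonempty closed values in a compact subset of $X_i$, $C_i$ is closed, and $\varphi_i$ is continuous;

(ii) $S_i$ and $C_i$ depend only on the predecessors of $i$, and $\varphi_i$ depends only on $i$ and its predecessors;

(iii) for all $x$, the set of ideal minimizers of $\varphi_i(x^i,\cdot)$ on $S_i(x)$ is acyclic below $\kappa_i$.

Then (Debreu VEP)(I) has a solution.

**Proof.** Take $Y_i=\{0\}$, $T_i\equiv\{0\}$, $g_i=0$, and $f_i(x,y,a)=\varphi_i(x^i,a)-\varphi_i(x)$. Place $G$ on the nodes $(i,1)$ and leave the nodes $(i,2)$ isolated. The term $\varphi_i(x)$ cancels in the definition of $M_{(i,1)}$, so (A2) holds without adding a loop. Conditions (A1) and (A3) follow from (i) and (iii). Apply Theorem 4.1. □

**Example 6.1.** Let $I=\mathbb Z\times\{1,2,3,4\}$, with arcs
$$(n,1)\to(n,2)\to(n,3)\to(n,4)\to(m,1),\qquad\forall n,m\in\mathbb Z .$$
Let each $X_{(n,1)}$ be a compact interval, and let the other strategy sets be compact convex sets of any dimension. Every player influences every other along some path, and no finite set of players meets all cycles. However, every cycle through $(n,r)$ passes through $(n,1)$, so all feedback numbers are at most $1$. Hence every game with real costs and $C_i\equiv[0,\infty)$ that satisfies (i) and (ii) and has connected sets of best replies has an equilibrium.

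## References

1. Ansari, Q. H., Lin, L. J., and Su, L. B., *Systems of Simultaneous Generalized Vector Quasiequilibrium Problems and their Applications*, Journal of Optimization Theory and Applications, Vol. 127, pp. 27–44, 2005.
2. Fu, J. Y., *Generalized Vector Quasi-Equilibrium Problems*, Mathematical Methods of Operations Research, Vol. 52, pp. 57–64, 2000.
3. Ferro, F., *A Minimax Theorem for Vector-Valued Functions*, Journal of Optimization Theory and Applications, Vol. 60, pp. 19–31, 1989.
4. Hou, S. H., Gong, X. H., and Yang, X. M., *Existence and Stability of Solutions for Generalized Ky Fan Inequality Problems with Trifunctions*, Journal of Optimization Theory and Applications, Vol. 146, pp. 387–398, 2010.
5. Yang, Z., and Pu, Y. J., *On Existence and Essential Components for Solution Set for System of Strong Vector Quasi-Equilibrium Problems*, Journal of Global Optimization, Vol. 55, pp. 253–259, 2013.
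6. Shafer, W., and Sonnenschein, H., *Equilibrium in Abstract Economies without Ordered Preferences*, Journal of Mathematical Economics, Vol. 2, pp. 345–348, 1975.
7. Cotrina, J., and Zúñiga, J., *A Note on Quasi-Equilibrium Problems*, Operations Research Letters, Vol. 46, pp. 138–140, 2018.
8. Debreu, G., *A Social Equilibrium Existence Theorem*, Proceedings of the National Academy of Sciences, Vol. 38, pp. 886–893, 1952.
9. Eilenberg, S., and Montgomery, D., *Fixed Point Theorems for Multi-Valued Transformations*, American Journal of Mathematics, Vol. 68, pp. 214–222, 1946.
10. Begle, E. G., *A Fixed Point Theorem*, Annals of Mathematics, Vol. 51, pp. 544–550, 1950.
11. Park, S., *Acyclic Versions of the von Neumann and Nash Equilibrium Theorems*, Journal of Computational and Applied Mathematics, Vol. 113, pp. 83–91, 2000.
12. Plubtieng, S., and Sitthithakerngkiet, K., *Existence Result of Generalized Vector Quasiequilibrium Problems in Locally G-Convex Spaces*, Fixed Point Theory and Applications, Article 967515, 2011.
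13. Gutev, V. G., *A Fixed-Point Theorem for $UV^n$ Usco Maps*, Proceedings of the American Mathematical Society, Vol. 124, pp. 945–952, 1996.
14. Ricceri, B., *Some Topological Mini-Max Theorems via an Alternative Principle for Multifunctions*, Archiv der Mathematik, Vol. 60, pp. 367–377, 1993.
15. Kearns, M., Littman, M. L., and Singh, S., *Graphical Models for Game Theory*, Proceedings of the 17th Conference on Uncertainty in Artificial Intelligence, pp. 253–260, 2001.
16. Castellani, M., and Giuli, M., *Existence of Quasiequilibria in Metric Vector Spaces*, Journal of Mathematical Analysis and Applications, Vol. 484, Article 123751, 2020.
17. Ford, L. R., and Fulkerson, D. R., *Flows in Networks*, Princeton University Press, Princeton, New Jersey, 1962.
18. Spanier, E. H., *Tautness for Alexander–Spanier Cohomology*, Pacific Journal of Mathematics, Vol. 75, pp. 561–563, 1978.
19. Munkres, J. R., *Elements of Algebraic Topology*, Addison-Wesley, Menlo Park, California, 1984.
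20. Siegberg, H. W., and Skordev, G., *Fixed Point Index and Chain Approximations*, Pacific Journal of Mathematics, Vol. 102, pp. 455–486, 1982.
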